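\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\bbX}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\kl}{\mathcal K}
\DeclareMathOperator{\pen}{pen}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Oracle Inequality\\
for Sparse Bayesian Unsupervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  This note concerns the sparsity oracle inequality of Ga\"iffas and
  Michel for a generalized Bayesian posterior on Gaussian mixture
  models. We derive it in a few lines from $1+t\le e^t$ and the
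  arithmetic--geometric mean inequality, without convex duality or any
  variational property of the posterior. The same lemma, applied to a
  finite net, gives their explicit risk bound without chaining or
  bracketing entropy.
\end{abstract}

\section{Introduction}

This note concerns the theoretical guarantee for a clustering method of
Ga\"iffas and Michel~\cite{GM}. The method fits a Gaussian mixture model
(GMM) for each number of clusters $K$ and each set $S$ of active
variables, and then draws $(K,S)$ from a posterior whose likelihood is
raised to a power $\lambda\in(0,1)$. Their main result,
\cite[Theorem~3.1]{GM}, bounds the Hellinger risk by the best trade-off
between Kullback--Leibler error and sparsity. Their Theorem~3.2 makes
the bound explicit when the parameters are bounded.

Two lines of argument lead to inequalities of this type. For posteriors,
the standard one is the PAC-Bayesian argument of Catoni~\cite{Catoni}
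and Zhang~\cite{Zhang}. It is followed in \cite{GM}, in \cite{BPY} and
\cite{AR}, and more recently in \cite{Ohn}. One introduces the relative
entropy between distributions on the models and applies the
Donsker--Varadhan inequality. One then passes from an exponential moment
to an expectation by Jensen's inequality, shows that the posterior
minimizes the resulting bound, and restricts the minimum to Dirac
masses. Finally, a divergence of order $\lambda$ is compared with the
Hellinger distance. For penalized likelihood estimators on a countable
set there is the more direct argument of Barron and Cover~\cite{BC} and
Li~\cite{Li}, reproduced in \cite[Theorem~II.1]{BK}. It compares the
selected model with one fixed competitor, using the fact that the
selected model maximizes the criterion.

Our first aim is to treat the posterior as directly as a maximizer. A
draw from the posterior need not beat a fixed competitor, but its
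probability is at most the ratio of its score to that of the competitor.
This trivial bound is all that we use about the posterior. Combined with
$1+t\le e^t$, it gives the single line~\eqref{eq:key}, which replaces the
duality, Jensen and minimization steps. No relative entropy on the set
of models appears. Our second aim is to show that the same lemma
controls the maximum likelihood fits. This removes the empirical process
theorem of \cite{Massart} and the bracketing estimates of \cite{CLP}
from the proof of the explicit bound.

What is offered here is a shorter derivation, and its ingredients have a
history. The exponential moment~\eqref{eq:moment} underlies both lines
of argument above. Exponential moment identities for randomized
estimators are developed by Gr\"unwald and Mehta~\cite{GrM}. The explicit
form of the Gibbs weights, together with Markov's inequality and a lower
bound on the partition function, is used by Maurer~\cite{Maurer} to get
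tail bounds for a single draw. Covering at a single scale is classical,
see \cite[Corollary~3.3]{Zhang}, and \cite[Section~2.4]{CLP} points out
that the Barron--Cover method applies to discretized likelihood
estimators.

\section{The procedure}

We recall the construction of \cite{GM}. The data are $n$ i.i.d.\
vectors of $\R^d$ with density $f^*$. They are divided, independently of
their values, into a learning sample $\bbX_1$ of size $n_1$ and an
estimation sample $\bbX_2$ of size $n_2$.

\subsection{Constrained Gaussian mixture models}

A configuration is a pair $\eta=(K,S)$ with $K\in\N^*$ and
$S\subset\{1,\dots,d\}$, and $\Ups$ is the countable set of
configurations. The model $\Theta(\eta)$ parametrizes the mixtures
\[
  f_\theta=\sum_{k=1}^K p_k\,\phi(\cdot\mid\mu_k,\Sigma_k),
\]
where $\phi$ is the Gaussian density, each $\mu_k$ vanishes outside $S$,
and each $\Sigma_k$ is block diagonal, with a block $(\Sigma_k)_S$ on
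$S$ and the identity elsewhere. The $K$-tuple of blocks $(\Sigma_k)_S$
ranges over a given set, called the \emph{shape}. We write
$\hat\theta(\eta)$ for the maximum likelihood estimator (MLE) over
$\Theta(\eta)$ computed from $\bbX_2$. All estimators are taken to be
measurable.

\subsection{Learning $K$ and $S$}

The prior is the probability distribution on $\Ups$ given by
\[
  \pi(K,S)=\frac1{(e-1)\,K!}\cdot\frac1{C_d\binom d{|S|}e^{|S|}},
  \qquad C_d=\sum_{k=0}^de^{-k},
\]
and the generalized posterior is
\begin{equation}
  \label{eq:posterior}
  \hat\pi_\lambda(\eta)\ \propto\
  \pi(\eta)\prod_{X_i\in\bbX_1}f_{\hat\theta(\eta)}(X_i)^\lambda .
\end{equation}
We have normalized the Poisson weights $e^{-1}/K!$ of \cite{GM} over
$K\ge1$, which does not change $\hat\pi_\lambda$.

\section{Main results}

For densities $f$ and $g$, let
\[
  \cH^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2=1-\int\sqrt{fg},
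  \qquad \kl(f,g)=\int f\ln\frac fg .
\]
Put $c_\lambda=2/\min(\lambda,1-\lambda)$ and
\[
  \pen(K,S)=\ln K!+1+2|S|\ln(ed/|S|),
\]
the last term being $0$ when $S$ is empty.

\begin{Theorem}
  \label{thm:main}
  For any density $f^*$, any shape and any $\lambda\in(0,1)$, we have,
  conditionally on $\bbX_2$,
  \begin{align*}
    \E_{\bbX_1}\cH^2\big(f^*,\E_{\eta\sim\hat\pi_\lambda}
      f_{\hat\theta(\eta)}\big)
    &\le \E_{\bbX_1}\E_{\eta\sim\hat\pi_\lambda}
      \cH^2(f^*,f_{\hat\theta(\eta)})\\
    &\le \frac{c_\lambda}4\inf_{\eta\in\Ups}\Big\{
      \lambda\kl(f^*,f_{\hat\theta(\eta)})+\frac{\pen(\eta)}{n_1}\Big\},
  \end{align*}
  and, unconditionally,
  \begin{align*}
    \E_{\bbX_1\bbX_2}\cH^2\big(f^*,\E_{\eta\sim\hat\pi_\lambda}
      f_{\hat\theta(\eta)}\big)
    &\le \E_{\bbX_1\bbX_2}\E_{\eta\sim\hat\pi_\lambda}
      \cH^2(f^*,f_{\hat\theta(\eta)})\\
    &\le \frac{c_\lambda}4\inf_{\eta\in\Ups}\Big\{
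      \lambda\E_{\bbX_2}\kl(f^*,f_{\hat\theta(\eta)})
      +\frac{\pen(\eta)}{n_1}\Big\}.
  \end{align*}
\end{Theorem}

The proof occupies Sections~\ref{sec:tool} and~\ref{sec:proof1}. This is
\cite[Theorem~3.1]{GM} with $c_\lambda/4$ in place of $c_\lambda$. The
smaller constant also follows from
\cite[Proposition~3.1 and Corollary~3.1]{Zhang}. The denominator is
printed as $n$ in \cite{GM}, where it stands for the size of $\bbX_1$,
as both their proof and their Theorem~3.2 show. If $n$ is read as the
total sample size, the factor $4$ still gives the printed bound whenever
$n_1\ge n/4$. Some condition on the split is then necessary, see the
remark in Section~\ref{sec:proof1}.

For the explicit bound we need shapes whose parameters can be counted.
The proof in \cite{GM} rests on the entropy estimates of \cite{CLP},
which cover the following shapes, among them those of Celeux and
Govaert~\cite{CG}. Write
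\[
  (\Sigma_k)_S=v_kO_kA_kO_k^\top,
\]
with $v_k>0$, $O_k$ orthogonal, and $A_k$ positive diagonal with
determinant $1$. Each of the sequences $(v_k)$, $(A_k)$, $(O_k)$ is
either prescribed, or common to all components, or free. With $s=|S|$,
the number of free parameters $D(\eta)$ is $K-1+Ks$ plus, if $s\ge1$,
a count of $1$, $s-1$ and $s(s-1)/2$ respectively for each unprescribed
$v$, $A$ and $O$. A common parameter is counted once.

Fix positive bounding parameters $\bar\mu$,
$\underline\sigma<1<\bar\sigma$ and $L^-<L^+$. Let $\cF_\eta$ be the set
of densities $f_\theta$, $\theta\in\Theta(\eta)$, such that for every $k$
\[
  \|\mu_k\|_2\le\bar\mu,\qquad
  \operatorname{sp}(\Sigma_k)\subset[\underline\sigma^2,\bar\sigma^2],
  \qquad L^-\le(2\pi)^{d/2}(\det\Sigma_k)^{1/2}\le L^+ .
\]
These sets are assumed nonempty. Let $\hat\theta_r(\eta)$ be the MLE
under these constraints, computed from $\bbX_2$, and let $\cB$ be the
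closed Euclidean ball with center $0$ and radius $\bar\mu$.

\begin{Theorem}
  \label{thm:explicit}
  Suppose that $f^*$ is bounded and supported in $\cB$, and set
  $b=\ln(\|f^*\|_\infty L^+)+2\bar\mu^2/\underline\sigma^2$. Let
  $\lambda\in(0,1)$, and define $\hat\pi_\lambda$
  by~\eqref{eq:posterior} with $\hat\theta_r$ in place of $\hat\theta$.
  Then
  \begin{multline*}
    \E_{\bbX_1\bbX_2}\cH^2\big(f^*,\E_{\eta\sim\hat\pi_\lambda}
      f_{\hat\theta_r(\eta)}\big)
    \le\frac{c_\lambda}4\inf_{\eta\in\Ups}\bigg\{\frac{\pen(\eta)}{n_1}\\
    +\lambda(2+b)\Big[\kl(f^*,\cF_\eta)+20\,\frac{D(\eta)}{n_2}
      \Big(\cA^2+\ln^+\frac{n_2}{\cA^2D(\eta)}\Big)\Big]\bigg\},
  \end{multline*}
  where $\kl(f^*,\cF_\eta)=\inf_{g\in\cF_\eta}\kl(f^*,g)$, the constant
  $\cA$ depends on the bounding parameters only, and the term containing
  $D(\eta)$ is $0$ when $D(\eta)=0$.
\end{Theorem}

This gives \cite[Theorem~3.2]{GM}, whose constant
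$C=8(1+b)/(2\ln2-1)$ exceeds $2+b$. We have corrected a misprint there:
$b$ must involve $\underline\sigma$, which controls $\Sigma_k^{-1}$,
rather than $\bar\sigma$. With $\bar\sigma$, the constant $C$ is negative
when $f^*$ is uniform on a large ball and $\bar\sigma$ is larger still.

\section{Proofs}

\subsection{A preliminary tool}
\label{sec:tool}

Let $Y_1,\dots,Y_\nu$ be i.i.d.\ with density $f^*$, let
$\lambda\in(0,1)$ and $m=\min(\lambda,1-\lambda)$. For a density $g$, put
\[
  r(g)=\prod_{i=1}^\nu\Big(\frac{g(Y_i)}{f^*(Y_i)}\Big)^\lambda .
\]

\begin{Lemma}
  \label{lem:key}
  Fix countably many densities $g_j$, a probability vector $(\pi_j)$, a
  positive density $g$ and a constant $c>0$. If a random probability
  vector $(w_j)$ satisfies
  \begin{equation}
    \label{eq:dom}
    w_j\le\frac{\pi_j\,r(g_j)}{c\,r(g)}\qquad\text{for all }j,
  \end{equation}
  then
  \[
    2m\,\E\sum_jw_j\cH^2(f^*,g_j)\le\lambda\kl(f^*,g)+\frac{\ln(1/c)}\nu .
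  \]
\end{Lemma}

\begin{proof}
  Put $h_j=2m\nu\cH^2(f^*,g_j)$ and $Z=c\,r(g)$. We may assume that
  $\kl(f^*,g)<\infty$, so that $\ln Z$ is integrable. The weighted
  arithmetic--geometric mean inequality gives, for $x,y\ge0$,
  \[
    x^{1-\lambda}y^\lambda\le(1-\lambda-m)\,x+(\lambda-m)\,y+2m\sqrt{xy}.
  \]
  Integrating it with $x=f^*$ and $y=g_j$, and using independence, we get
  \begin{equation}
    \label{eq:moment}
    \E\,r(g_j)\le\big(1-2m\cH^2(f^*,g_j)\big)^\nu\le e^{-h_j}.
  \end{equation}
  Now apply $1+t\le e^t$ to $t=\ln Z+h_j$, average with the weights
  $w_j$, and use~\eqref{eq:dom}:
  \begin{equation}
    \label{eq:key}
    1+\ln Z+\sum_jw_jh_j\ \le\ \sum_jw_jZe^{h_j}
    \ \le\ \sum_j\pi_j\,r(g_j)\,e^{h_j}.
  \end{equation}
  By~\eqref{eq:moment}, the right-hand side has expectation at most $1$.
  Hence
  $\E\sum_jw_jh_j\le-\E\ln Z=\nu\lambda\kl(f^*,g)+\ln(1/c)$.
\end{proof}

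\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof1}

Condition on $\bbX_2$, so that the densities
$g_\eta=f_{\hat\theta(\eta)}$ are fixed, and take $\bbX_1$ as the sample.
Then $\hat\pi_\lambda(\eta)=\pi(\eta)r(g_\eta)/T$, where
$T=\sum_\eta\pi(\eta)r(g_\eta)$ is almost surely finite
by~\eqref{eq:moment}. Fix $\eta_0=(K,S)$. Since $T$ is at least its term
of index $\eta_0$, condition~\eqref{eq:dom} holds with
$w=\hat\pi_\lambda$, $g=g_{\eta_0}$ and $c=\pi(\eta_0)$. As
$1/(2m)=c_\lambda/4$, Lemma~\ref{lem:key} reads
\[
  \E_{\bbX_1}\E_{\eta\sim\hat\pi_\lambda}\cH^2(f^*,g_\eta)
  \le\frac{c_\lambda}4\Big\{\lambda\kl(f^*,g_{\eta_0})
    +\frac{\ln(1/\pi(\eta_0))}{n_1}\Big\}.
\]
We have $(e-1)C_d\le e$, and $\binom dse^s\le(ed/s)^{2s}$ for
$1\le s\le d$, so $\ln(1/\pi(\eta_0))\le\pen(\eta_0)$. Taking the infimum
over $\eta_0$ gives the second conditional inequality. The first holds
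because $g\mapsto1-\int\sqrt{f^*g}$ is convex. The unconditional
inequalities follow by integrating over $\bbX_2$, since
$\E\inf\le\inf\E$. \qed

\paragraph{Remark.}
For arbitrary splits, $n_1$ cannot be replaced by $n_1+n_2$, whatever the
constant. Take $d=1$, unit variances, $f^*=\phi(\cdot\mid1,1)$, $n_1=1$
and $n_2\to\infty$. The configuration $(1,\{1\})$ has Kullback--Leibler
risk $1/(2n_2)$, so the bound would tend to $0$. But the configuration
$\eta_0=(1,\emptyset)$ always returns $g=\phi(\cdot\mid0,1)\ne f^*$. By
the Cauchy--Schwarz inequality and $\E T\le1$, its expected weight is at
least $\pi(\eta_0)\big(\E\sqrt{r(g)}\big)^2$, which is positive and does
not depend on $n_2$.

\subsection{Proof of Theorem~\ref{thm:explicit}}

Put $\beta=2\bar\mu^2/\underline\sigma^2$. For $f\in\cF_\eta$ and
$x\in\cB$, the exponents
$q_k(x)=\frac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)$ lie in $[0,\beta]$.
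Therefore
\begin{equation}
  \label{eq:lower}
  f\ge e^{-\beta}/L^+\ \text{ on }\cB,\qquad\text{and so}\qquad
  f^*\le e^bf .
\end{equation}
Integrating the last inequality shows that $b\ge0$. We first reprove a
standard comparison, see for instance \cite[Proposition~1]{CLP}.

\begin{Lemma}
  \label{lem:kl}
  Every $f\in\cF_\eta$ satisfies $\kl(f^*,f)\le2(2+b)\cH^2(f^*,f)$.
\end{Lemma}

\begin{proof}
  The function $\psi(t)=2t^2\ln t-t^2+1$ has $\psi(1)=\psi'(1)=0$ and
  $\psi''(t)=4+4\ln t\le4+2b$ on $(0,e^{b/2}]$. Thus
  $\psi(t)\le(2+b)(t-1)^2$ on $[0,e^{b/2}]$. Take $t=\sqrt{f^*/f}$,
  multiply by $f$ and integrate.
\end{proof}

Next we build a net. Put $\rho=\bar\sigma^2/\underline\sigma^2$ and
$\Lambda=e^\beta(1+5\rho\beta)L^+/L^-$.

\begin{Lemma}
  \label{lem:net}
  Let $S\ne\emptyset$ and $\varepsilon>0$. There are
  $g_1,\dots,g_N\in\cF_\eta$, with
  $N\le(1+2\Lambda/\varepsilon)^{5D(\eta)}$, such that every
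  $f\in\cF_\eta$ satisfies $\sup_{\cB}|\ln f-\ln g_j|\le\varepsilon$ for
  some $j$.
\end{Lemma}

\begin{proof}
  For $f\in\cF_\eta$, write
  \[
    f=\frac1{L^-}\sum_{k=1}^Ka_ke^{-q_k},\qquad
    (\Sigma_k)_S^{-1}=\frac\rho{\underline\sigma^2}\,t_kO_kM_kO_k^\top,
  \]
  where $a_k=L^-p_k(2\pi)^{-d/2}(\det\Sigma_k)^{-1/2}$,
  $t_k=\underline\sigma^2/v_k$ and $M_k=A_k^{-1}/\rho$. We have
  $\|a\|_1\le1$. As $v_k$ is the geometric mean of the eigenvalues of
  $(\Sigma_k)_S$, it lies in $[\underline\sigma^2,\bar\sigma^2]$, so
  $t_k$, $M_k$ and $O_k$ have operator norm at most $1$.

  Encode $f$ by the list made of $a$, the vectors $(\mu_k)_S/\bar\mu$,
  and the unprescribed $t_k$, $M_k$, $O_k$. Common parameters are listed
  once, and when $s=1$ we take $O_k=A_k=1$ as prescribed. The codes lie
  in the unit ball of a vector space, for the maximum of the $\ell_1$
  norm of $a$ and the Euclidean or operator norms of the other entries.
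  For $s\ge2$ we have $s\le2(s-1)$ and $s^2\le4\cdot s(s-1)/2$, so this
  space has dimension at most $4D(\eta)+1\le5D(\eta)$.

  Suppose that $f$ and $\tilde f$ have codes at distance at most
  $\delta$. Changing the four factors one at a time gives
  $\|\Sigma_k^{-1}-\tilde\Sigma_k^{-1}\|\le4\rho\delta/\underline\sigma^2$.
  Changing first the matrix and then the mean, we get, on $\cB$,
  \[
    |q_k-\tilde q_k|\le4\rho\beta\delta+\beta\delta\le5\rho\beta\delta,
    \qquad |f-\tilde f|\le(1+5\rho\beta)\,\delta/L^- .
  \]
  By~\eqref{eq:lower}, $|\ln f-\ln\tilde f|\le\Lambda\delta$ on $\cB$.
  Take $\delta=\varepsilon/\Lambda$ and a maximal $\delta$-separated set
  of codes. The open balls of radius $\delta/2$ around its points are
  disjoint and lie in a ball of radius $1+\delta/2$. Comparing volumes
  gives the bound on $N$.
\end{proof}

We can now bound the risk of $\hat f=f_{\hat\theta_r(\eta)}$. If
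$S=\emptyset$, then $\cF_\eta$ has one element and
$\kl(f^*,\hat f)=\kl(f^*,\cF_\eta)$. Otherwise, write $D=D(\eta)$ and
take the net of Lemma~\ref{lem:net} with $\varepsilon=D/n_2$. Let $J$ be
the first index such that $\sup_\cB|\ln\hat f-\ln g_J|\le\varepsilon$.
We apply Lemma~\ref{lem:key} to the sample $\bbX_2$, with exponent $1/2$.
For any fixed $g\in\cF_\eta$, the definition of the MLE gives
\[
  r(g_J)\ge e^{-n_2\varepsilon/2}\,r(\hat f)\ge e^{-n_2\varepsilon/2}\,r(g).
\]
So~\eqref{eq:dom} holds with $w_j=\mathbf 1_{j=J}$, $\pi_j=1/N$ and
$c=e^{-n_2\varepsilon/2}/N$, and we obtain
\[
  2\,\E_{\bbX_2}\cH^2(f^*,g_J)\le\kl(f^*,g)+\varepsilon+\frac{2\ln N}{n_2}.
\]
Since $\kl(f^*,\hat f)\le\kl(f^*,g_J)+\varepsilon$, Lemma~\ref{lem:kl}
and the infimum over $g$ give
\[
  \E_{\bbX_2}\kl(f^*,\hat f)\le(2+b)\Big[\kl(f^*,\cF_\eta)
    +\frac D{n_2}\Big(2+10\ln\Big(1+\frac{2\Lambda n_2}D\Big)\Big)\Big].
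\]
Set $\cA^2=1+\ln(1+2\Lambda)$. Using $0\le\ln\cA^2\le\cA^2$, we have
\[
  \ln\Big(1+\frac{2\Lambda n_2}D\Big)\le\cA^2-1+\ln^+\frac{n_2}D
  \le2\cA^2-1+\ln^+\frac{n_2}{\cA^2D}.
\]
Hence, for every $\eta$,
\[
  \E_{\bbX_2}\kl(f^*,f_{\hat\theta_r(\eta)})\le(2+b)\Big[\kl(f^*,\cF_\eta)
    +20\,\frac{D(\eta)}{n_2}
    \Big(\cA^2+\ln^+\frac{n_2}{\cA^2D(\eta)}\Big)\Big].
\]
The proof of Theorem~\ref{thm:main} only used that the fitted densities
are positive and determined by $\bbX_2$, so that theorem also holds for
$\hat\theta_r$. Inserting the last bound into its unconditional form
concludes the proof. \qed

\end{document}
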